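# On the Prediction Horizon Required for Optimality of the Iterative Learning Model Predictive Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning Model Predictive Control (LMPC) of a constrained linear system is known to be optimal at a fixed point where a Linear Independence Constraint Qualification (LICQ) holds. Conventional MPC with the Riccati terminal cost is optimal without learning once its horizon covers the time $T^*$ after which the optimal trajectory leaves the constraints. This note asks how much shorter the LMPC horizon $N$ can be. We assume positive definite quadratic costs, a bounded input polytope and an observability condition. The poles are either real and positive, or the data are rational and satisfy a nonresonance condition. We show that LICQ forces $T^*\le CN$, with $C$ independent of the initial state and the state constraints. For one input and positive real poles different from one, it forces $T^*\le N+C$. For the double integrator, the smallest asymptotic ratio $N/T^*$ is exactly $0.795\ldots$, a constant determined by Fuller's problem. In dimension at least two and without state constraints, shorter horizons also produce suboptimal fixed points, so no other condition can exclude them uniformly.

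## I. Introduction

Model Predictive Control (MPC) replaces an infinite-horizon problem by a sequence of finite ones, and its computational cost grows with the prediction horizon. For the constrained linear quadratic regulator, a finite horizon is enough for exact optimality. If the optimal trajectory meets no constraint from time $T^*$ on, then MPC with horizon $T^*$ and the Riccati terminal cost reproduces it [4], [5]. The required horizon can be computed for a given region [6], and the associated active sets can be generated backward in time [7].

Learning MPC (LMPC) [2], [3] builds its terminal set and cost from earlier executions of the task. With any horizon it remains feasible, and its cost does not increase. Optimality at convergence was first proved under a set containment condition [2]. Rosolia, Lian, Maddalena, Ferrari-Trecate and Jones [1] replaced that condition by LICQ on windows of $N-1$ steps, and suggested using this test to choose $N$. Related interiority or rank conditions appear in later work on iterative learning [8] and on perturbation bounds for MPC [9]. These works assume the condition. To our knowledge, the horizon it requires has not been compared with $T^*$.

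In this note we make that comparison, which measures how much horizon is saved by learning. There are three contributions, all under Assumptions 1–3 below. First, LICQ can hold only if $N$ is at least a fixed fraction of $T^*$. For single-input systems with positive real poles and no integrator, the saving is at most a bounded number of steps. Second, the limitation belongs to the controller as well as to the test. For $n\ge2$ and no state constraints, we construct open sets of initial states on which shorter horizons have suboptimal fixed points arbitrarily close to the optimum. Third, for the double integrator used as the example in [1], we find the sharp asymptotic constant. We also show by example that the arithmetic hypothesis on complex poles cannot simply be removed.

*Notation:* $|\cdot|$ is the Euclidean norm and $\Delta f_t=f_{t+1}-f_t$. The letters $c,C$ denote positive constants that depend only on $(A,B,Q,R,\mathcal U)$ and may change from line to line.

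## II. Problem Formulation

We study the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X\subseteq\mathbb R^n,\quad u_t\in\mathcal U\subset\mathbb R^d, \tag{1}$$
and the problem
$$\min\ \sum_{t=0}^\infty h(x_t,u_t)\quad\text{subject to (1) and }x_0=x_S, \tag{2}$$
where $h(x,u)=x^\top Qx+u^\top Ru$.

**Assumption 1.** The set $\mathcal X$ is a polyhedron, $\mathcal U$ is a bounded polytope, and both contain the origin in their interior. Their descriptions are irredundant. Moreover, $Q\succ0$, $R\succ0$, $A$ is invertible, $B$ has full column rank and $(A,B)$ is controllable.

We consider only initial states of finite optimal cost. The optimal trajectory $(x^*,u^*)$ is then unique and tends to zero. Its *constrained phase* has length
$$T^*=\min\{T\ge0:\ x_t^*\in\operatorname{int}\mathcal X,\ u_t^*\in\operatorname{int}\mathcal U\ \text{ for all }t\ge T\}.$$
The value function and feedback of the unconstrained regulator (LQR) are $x^\top Px$ and $u=Kx$.

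## III. Learning Model Predictive Control

This section summarizes the scheme and the optimality result of [1].

### A. Terminal Cost and Policy

Let $x^i_t$ be the stored states and $J^i_t$ their realized costs-to-go. The terminal cost is
$$V(x)=\inf\Big\{\sum_{i,t}\gamma^i_tJ^i_t:\ \gamma^i_t\ge0,\ \sum_{i,t}\gamma^i_t=1,\ \sum_{i,t}\gamma^i_tx^i_t=x\Big\},$$
with $V=+\infty$ outside the convex safe set. It is convex, satisfies $V(x^i_t)\le J^i_t$, and dominates every finite convex function that satisfies these same inequalities.

At time $t$ the controller minimizes
$$\sum_{r=t}^{t+N-1}h(x_{r|t},u_{r|t})+V(x_{t+N|t}) \tag{3}$$
subject to (1) and $x_{t|t}=x_t$, and applies the first input. A *fixed point* is a feasible trajectory of finite cost that this policy reproduces when it is the only stored trajectory. LMPC initialized at a fixed point stays there at every iteration.

### B. The LICQ Condition

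Theorem 2 of [1] states that a fixed point reached after finitely many iterations is optimal if the following holds along it. For every $t\ge1$, the equality constraints and active inequality constraints of the $(N-1)$-step problem with prescribed end points $x_t$ and $x_{t+N-1}$ are linearly independent.

That theorem can therefore apply only if the condition holds along $(x^*,u^*)$. In this case we say that *LICQ holds with horizon $N$*.

Let $\mathcal L_t$ be the linear space parallel to the smallest face of $\mathcal U$ containing $u_t$. We call time $t$ *free* if $\mathcal L_t\neq\{0\}$, that is, if $u_t$ is not a vertex of $\mathcal U$. LICQ implies that, for all $t\ge1$,
$$x^*_t\in\operatorname{int}\mathcal X,\qquad \sum_{r=t}^{t+N-2}A^{t+N-2-r}B\mathcal L_r=\mathbb R^n. \tag{4}$$
Indeed, an active state constraint at time $t$ would be a combination of the rows that prescribe $x_t$. Full row rank also allows the final state to move in any direction while the other active constraints are kept.

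For $d=1$, condition (4) is equivalent to LICQ and requires $n$ free times in each window. In that case, if no state constraint is active, LICQ holds with $N=T^*+n+1$.

## IV. Horizon Bounds and Suboptimal Fixed Points

We first collect the properties of the optimality system. We then bound $T^*$ under LICQ, and finally construct suboptimal fixed points.

### A. Extremals

Let $\Pi(p)=\arg\min_{u\in\mathcal U}\,(u^\top Ru+2p^\top Bu)$. An *extremal* is a sequence $w_t=(x_t,p_t)\to0$ with
$$x_{t+1}=Ax_t+Bu_t,\qquad p_t=Qx_t+A^\top p_{t+1},\qquad u_t=\Pi(p_{t+1}). \tag{5}$$
By (5), $w_t$ is a continuous piecewise affine function of $w_{t+1}$, so extremals extend uniquely backward in time. In forward form,
$$w_{t+1}=Hw_t+\begin{bmatrix}B\\0\end{bmatrix}u_t,\qquad H=\begin{bmatrix}A&0\\-A^{-\top}Q&A^{-\top}\end{bmatrix}. \tag{6}$$
Let $\mathcal E$ be the finite set of differences of adjacent vertices of $\mathcal U$, and put $c_e=(0,Be)\in\mathbb R^{2n}$.

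**Assumption 2.** The pair $(H,c_e^\top)$ is observable for every $e\in\mathcal E$.

**Assumption 3.** At least one of the following holds.

- (a) All eigenvalues of $A$ are real and positive.
- (b) The matrices $A,B,Q$ and the vertices of $\mathcal U$ are rational. The only possible eigenvalue of $A$ on the unit circle is $1$, and no quotient of two distinct eigenvalues of $H$ is a root of unity.

**Remark 1.** Suppose that each $(A,Be)$ is controllable, which is automatic for $d=1$. An unobservable eigenvector $(x,p)$ of $H$ must then satisfy $x\ne0$, $Ax=\mu x$, $Qx=(I-\mu A^\top)p$ and $(Be)^\top p=0$. For each of the finitely many eigendirections $x$, this confines $Qx$ to a proper subspace. Hence Assumption 2 holds for all $Q$ outside finitely many proper subspaces. The case $\mu=1$ would give $x^\top Qx=0$, so for a single-input chain of integrators the assumption holds for every $Q\succ0$.

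For an extremal, write $J_t=\sum_{r\ge t}h(x_r,u_r)$ and $\Lambda_t=p_t^\top x_t$, and define $T^*$ using the input constraints only. Fix $\omega>0$ so that $Kx\in\operatorname{int}\mathcal U$ on $\Omega=\{x:x^\top Px\le2\omega\}$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) For an extremal and any trajectory $(x',u')$ with inputs in $\mathcal U$ and finite cost $J'$,*
$$J'\ge J_0+2p_0^\top(x_0'-x_0)+\sum_{t\ge0}h(x_t'-x_t,u_t'-u_t). \tag{7}$$

*(b) Along an extremal, $0\le J_t\le\Lambda_t$ and $\Lambda_t-\Lambda_{t+1}\ge c|B^\top p_{t+1}|-C$.*

*(c) An extremal is determined by $x_0$. Each $p\in\mathbb R^n$ is the initial costate of exactly one extremal. Any two extremals satisfy*
$$\sum_{t\ge0}h(x_t'-x_t,u_t'-u_t)\le(p_0'-p_0)^\top(x_0'-x_0). \tag{8}$$

*(d) If $x^*_t\in\operatorname{int}\mathcal X$ for all $t\ge1$, then $(x^*,u^*)$ belongs to an extremal.*

*(e) From time $T^*$ on, an extremal follows the LQR and $p_t=Px_t$. Moreover, $|w_{T^*}|\le C$, and $T^*\le t+CJ_t$ for every $t\ge0$.*

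**Proof:** The definition of $\Pi$ gives $(Ru_t+B^\top p_{t+1})^\top(u-u_t)\ge0$ for all $u\in\mathcal U$. With $\delta x=x'-x$ and $\delta u=u'-u$, it follows that
$$x_t^\top Q\,\delta x_t+u_t^\top R\,\delta u_t\ge p_t^\top\delta x_t-p_{t+1}^\top\delta x_{t+1}. \tag{9}$$
Expanding $h$ and summing proves (a).

Next, $\Lambda_t-\Lambda_{t+1}=x_t^\top Qx_t-p_{t+1}^\top Bu_t$. Taking $u=0$ above shows that this is at least $h(x_t,u_t)$. Comparing $u_t$ with the points of a ball in $\mathcal U$ around the origin gives the other bound in (b).

Adding (7) to the same inequality with the two extremals exchanged gives (8). Thus either $x_0$ or $p_0$ determines $(x,u)$. The difference of two costates for the same $(x,u)$ satisfies $\delta p_t=A^\top\delta p_{t+1}$, and $B^\top\delta p_{t+1}=0$ for $t\ge T^*$. It vanishes by controllability.

For existence, minimize the strongly convex function $J_0-2p^\top x_0$ over square-summable trajectories with inputs in $\mathcal U$ and free $x_0$. The minimizer enters $\Omega$ and then follows the LQR. The KKT conditions of the remaining finite problem, with terminal cost $x^\top Px$, are (5) and $p_0=p$. This proves (c). In (d) the state constraints have uniform slack for $t\ge1$, so by convexity they can be dropped, and the same KKT argument applies.

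From time $T^*$ on, $Ru_t+B^\top p_{t+1}=0$, so (7) holds there against unconstrained competitors. The extremal is therefore that of the LQR. The output $c_e^\top w_{t+1}=-e^\top Ru_t$ and the input of (6) are bounded for $t\ge T^*$, so observability bounds $w_{T^*}$. Finally, each step outside $\Omega$ costs at least $c$, and by (7) an extremal follows the LQR once it is in $\Omega$. ∎

### B. The Horizon Required by LICQ

The main estimate says that free times cannot be frequent throughout a long constrained phase. Let $\tau_1<\tau_2<\cdots$ be the nonnegative free times of an extremal.

**Proposition 1.** *Let Assumptions 1–3 hold.*

*(i) If every block of $N$ consecutive positive times contains a free time, then $T^*\le CN$.*

*(ii) If $d=1$ and the eigenvalues of $A$ are real, positive and different from $1$, then every extremal satisfies $T^*\le\tau_n+C$.*

**Proof:** See Appendix A. ∎

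**Theorem 1.** *Let Assumptions 1–3 hold. There is a constant $C$, independent of $x_S$, $\mathcal X$ and $N$, such that LICQ with horizon $N$ implies*
$$T^*\le CN.$$
*If $d=1$ and the eigenvalues of $A$ are real, positive and different from $1$, then it implies*
$$T^*\le N+C.$$

**Proof:** By (4) and Lemma 1(d), the optimal trajectory belongs to an extremal, and the two definitions of $T^*$ differ by at most one. Every block of $N-1$ consecutive positive times contains a free time. For $d=1$ we also have $\tau_n\le N-1$. Apply Proposition 1. ∎

**Remark 2.** Whenever the result of [1] certifies LMPC on such a system, conventional MPC with horizon $CN$, respectively $N+C$, is optimal at the first execution. Rescaling $\mathcal U$ only rescales the extremals, so it does not change $C$.

### C. Suboptimal Fixed Points

LICQ is only a sufficient condition, so Theorem 1 leaves open whether a better test could certify much shorter horizons. To address this, let $\mathcal X=\mathbb R^n$.

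An extremal is *strictly complementary* if, for every $t\ge0$, the vector $-(Ru_t+B^\top p_{t+1})$ lies in the relative interior of the normal cone of $\mathcal U$ at $u_t$. That cone spans $\mathcal L_t^\perp$.

A *variation* is a solution $(\delta x,\delta u)$ of the dynamics with $\delta x_0=0$ and $\delta u_t\in\mathcal L_t$. It is *$N$-local* if, for some $t\ge0$, $\delta u$ vanishes outside $[t,t+N-1]$ and $\delta x_{t+N}=0$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, let $\mathcal X=\mathbb R^n$, and let the extremal from $x_S\ne0$ be strictly complementary. Suppose that a linear function $\ell$ of finitely many inputs vanishes on all $N$-local variations, but not on all variations. Then there is a nonzero square-summable variation such that*
$$(x^\varepsilon,u^\varepsilon)=(x^*,u^*)+\varepsilon(\delta x,\delta u)$$
*is a suboptimal fixed point of LMPC with horizon $N$ for all small $\varepsilon\ne0$.*

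**Proof:** Write $\ell=\sum_r\ell_r^\top u_r$, and choose $s\ge T^*$ with $\ell_r=0$ for $r\ge s$. Let $(\delta x,\delta u)$ minimize $\sum_rh(\delta x_r,\delta u_r)+2\ell(\delta u)$ over square-summable variations. The minimizer is nonzero, because any variation can be continued by the LQR from time $s$ without changing $\ell$.

For small $\varepsilon$, the inputs $u^\varepsilon_r$ and $u^*_r$ lie in the relative interior of the same face for all $r$. The perturbed trajectory follows the LQR from time $s$. It is suboptimal for $\varepsilon\neq0$, since the optimum is unique. Let $J_r^\varepsilon$ be its costs-to-go, and let $V$ be built from it. Since (3) is strictly convex in the inputs, it suffices to show that each window of this trajectory solves (3).

For $t\ge s$ this follows from $V(x)\ge x^\top Px$, which holds with equality along the tail.

Now fix one of the finitely many $t<s$. Put $p^\varepsilon_r=Px^\varepsilon_r$ for $r\ge s$, and $p^\varepsilon_r=Qx^\varepsilon_r+A^\top p^\varepsilon_{r+1}$ for $r<s$. The optimality conditions for $u^*$ and $\delta u$ give
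$$Ru^\varepsilon_r+B^\top p^\varepsilon_{r+1}+\varepsilon\ell_r\in\mathcal L_r^\perp .$$
On inputs in $\mathcal L_t\times\dots\times\mathcal L_{t+N-1}$, the function $\ell$ vanishes whenever $\delta x_{t+N}=0$. Hence there is a vector $\theta$ with
$$\ell_r-B^\top(A^\top)^{t+N-1-r}\theta\in\mathcal L_r^\perp,\qquad t\le r<t+N.$$

Set $q_r=p^\varepsilon_r+\varepsilon(A^\top)^{t+N-r}\theta$. This sequence satisfies the costate recursion on the window, and $-(Ru^\varepsilon_r+B^\top q_{r+1})\in\mathcal L_r^\perp$. By strict complementarity, that vector remains in the normal cone for small $\varepsilon$. Inequality (9), with $q$ in place of $p$, now shows that the window solves (3) when $V$ is replaced by
$$W(x)=J^\varepsilon_{t+N}+2q_{t+N}^\top(x-x^\varepsilon_{t+N}).$$

Since $V(x^\varepsilon_{t+N})\le W(x^\varepsilon_{t+N})$, it remains to prove $W\le V$. For this it is enough that $W(x_r^\varepsilon)\le J^\varepsilon_r$ for all $r\neq t+N$.

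At $\varepsilon=0$, inequality (7) gives this with a margin of at least $c|x^*_r-x^*_{t+N}|^2$. No optimal state is zero, since $x^*_r=0$ would give $w_r=0$ and then $w_0=0$. The optimal costs-to-go thus decrease strictly, so the states are distinct and accumulate only at the origin. The margin is therefore bounded below over $r\ne t+N$. The perturbation is $O(\varepsilon)$ uniformly in $r$, so the inequalities persist. ∎

**Theorem 2.** *Let Assumptions 1–3 hold, with $n\ge2$ and $\mathcal X=\mathbb R^n$. For every sufficiently large integer $T$, there is a nonempty open set of initial states with $T^*\le T$ that has the following property. From each of them, and for every $N\le T/C$, LMPC has a one-parameter family of suboptimal fixed points converging to the optimal trajectory.*

*If $d=1$ and the eigenvalues of $A$ are real, positive and different from $1$, the same holds for every $N\le T-C$.*

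**Proof:** We first find an open set of initial states whose extremals are strictly complementary and satisfy
$$\tau_1=0,\qquad T-C\le T^*\le T. \tag{10}$$

There is a half-line $p(\alpha)$, $\alpha\ge0$, on which $\Pi$ is never a vertex. For $d=1$, take it in $\ker B^\top$. For $d\ge2$, take $u$ in the relative interior of a facet with outer normal $\nu$, and solve $B^\top p(\alpha)=-Ru-\alpha\nu$.

Consider the extremal with $p_1=p(\alpha)$, extended back to time $0$. Time $0$ is free, and $x_T$ is continuous in $\alpha$ by (8). For large $T$ we have $x_T^\top Px_T<\omega$ at $\alpha=0$. For large $\alpha$ we have $x_T\notin\Omega$, since otherwise $T^*\le T$ and Lemma 1(e) would bound $p_1$ in terms of $T$. So some $\alpha$ gives $x_T^\top Px_T=\omega$.

For $\xi$ near this $x_T$, take the extremal with $w_T=(\xi,P\xi)$. Time $0$ remains free and $T^*\le T$. Since $\xi=(A+BK)^{T-T^*}x_{T^*}$ and $|x_{T^*}|\le C$, we obtain (10).

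The maps $\xi\mapsto x_0$ and $\xi\mapsto p_t$, $1\le t\le T$, are piecewise affine, and they are injective by Lemma 1(c). On a smaller open set they are therefore invertible affine maps. Strict complementarity at time $t$ fails only when $B^\top p_{t+1}$ lies in a finite union of lower-dimensional polyhedra, and it holds automatically for $t\ge T$. Removing the exceptional $\xi$ gives the required open set.

Let $N\le T/C$, with $C$ large. By (10) and Proposition 1(i), some block of $N$ consecutive positive times has no free time. Let the earliest such block start at $s$. Then $s-1$ is free, so we can choose $0\ne e\in\mathcal L_{s-1}$.

Every $N$-local variation has $\delta x_s=0$. This is immediate if its window starts at or after $s$. Otherwise its inputs vanish from time $s$ on, its state is eventually zero, and $A$ is invertible. Hence Lemma 2 applies with $\ell(\delta u)=(Be)^\top\delta x_s$.

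Finally, let $d=1$ and let the eigenvalues of $A$ be positive. By controllability and Lemma 3 in Appendix A, any $n$ vectors $A^jB$ with distinct exponents are independent. If $N\le\tau_{n+1}$, the window $[0,N-1]$ has at most $n$ free times, so every $N$-local variation has $\delta u_0=0$. Consequently,
$$\text{Lemma 2 applies with }\ell=u_0\text{ whenever }N\le\tau_{n+1}. \tag{11}$$
When $1$ is not an eigenvalue, Proposition 1(ii) and (10) give $\tau_{n+1}\ge T-C$. ∎

**Remark 3.** Theorem 2 excludes a guarantee that covers all initial states with $T^*\le T$ and all first trajectories, even nearly optimal ones. It does not say that LMPC fails from every initialization, or that the loss in cost is large.

## V. Examples

### A. The Double Integrator

The example of [1] has
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \mathcal U=[-u_{\max},u_{\max}]. \tag{12}$$
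Its behavior for large initial states is governed by Fuller's problem: minimize $\int_0^\infty y^2\,ds$ subject to $\dot y=v$, $\dot v=u$ and $|u|\le1$.

We use the following known solution [10], [11]. The optimal trajectory reaches the origin in finite time. Before that time the control is $\pm1$, and it switches exactly on the curve $y=-\gamma v|v|$, where $\gamma=0.4446\ldots$ is the positive root of $36\gamma^4+3\gamma^2=2$. Successive switching speeds, and successive intervals between switches, decrease by the factor
$$\kappa=\sqrt{(1-2\gamma)/(1+2\gamma)}=0.2421\ldots$$

**Theorem 3.** *Consider (12) with any $Q\succ0$ and $R>0$, and put*
$$\beta=\frac{1-\kappa^2}{1+\kappa-\kappa^2}=0.795\ldots$$

*(i) For every $\epsilon>0$ there is $C_\epsilon$, independent of $x_S$ and $\mathcal X$, such that LICQ with horizon $N$ implies $N\ge(\beta-\epsilon)T^*-C_\epsilon$.*

*(ii) For $\mathcal X=\mathbb R^2$, there is a sequence of initial states and horizons for which LICQ holds, $T^*\to\infty$ and $N/T^*\to\beta$.*

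*(iii) For $\mathcal X=\mathbb R^2$, every $\epsilon>0$ and all large $T$, the conclusion of Theorem 2 holds for every $N\le(1-\kappa^2-\epsilon)T$. Here $1-\kappa^2=0.941\ldots$*

**Proof:** See Appendix B. ∎

Asymptotically, LICQ thus permits a saving of about $20\%$ of the horizon at the most favorable initial states. A horizon that excludes suboptimal fixed points on the whole region $\{T^*\le T\}$ saves less than $6\%$.

### B. Complex Poles with Irrational Data

Let
$$A=3\begin{bmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=I,\quad R=1,\quad\mathcal U=[-1,1],$$
with $\mathcal X=\mathbb R^2$ and $\vartheta/\pi$ irrational. The equations of Remark 1 give $p=-x/8$, so $B^\top p\neq0$ and Assumption 2 holds. The spectral conditions in Assumption 3(b) also hold.

**Proposition 2.** *For every function $\varphi:\mathbb N\to\mathbb N$ there is such a $\vartheta$ with the following property. For infinitely many $N$, some initial state satisfies LICQ with horizon $N$ and has $T^*\ge\varphi(N)$.*

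**Proof:** Choose a Liouville number $\vartheta/\pi$ such that $|\vartheta-\pi j/q|\le3^{-M}$ for infinitely many fractions $j/q$, where $M=\varphi(2q+1)+q$. Take the extremal with $p_1=(0,3^M)$.

Since $x_t\to0$ and $\|A^{-1}\|=1/3$, we have $|x_t|\le1/2$. By (6), $|p_{t+1}-(A^{-\top})^tp_1|\le1/4$. For every positive multiple $t$ of $q$,
$$|B^\top p_{t+1}|\le3^{M-t}|\sin t\vartheta|+\tfrac14\le t3^{-t}+\tfrac14<1.$$
These times are free, and $A^qB$ is not parallel to $B$. Thus LICQ holds with $N=2q+1$. On the other hand, $|p_{T^*}|\le C$ forces $T^*\ge M-C$, which exceeds $\varphi(N)$ for large $q$. ∎

## VI. Conclusions

For the systems covered by Assumptions 1–3, the LICQ condition of [1] requires a horizon proportional to the one that makes conventional MPC optimal. With one input, positive real poles and no integrator, it saves only a bounded number of steps. For $n\ge2$ and no state constraints, bounds of the same form apply to any uniform guarantee of exact optimality for this LMPC scheme. The feasibility and cost improvement properties of LMPC at short horizons are unaffected. Systems with undamped oscillatory modes, and multi-input systems that violate Assumption 2, remain open.

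## VII. Appendix

### A. Proof of Proposition 1

The proof has three stages. Each free time supplies a bounded sample of an output of (6). A fixed number of samples gives a rough bound on $w_t$, after which the stable modes decay. Further samples and an energy estimate then control the integrator modes.

**Lemma 3.** *Let $f$ solve a linear recurrence of order $m$ with characteristic roots $\mu_1,\dots,\mu_m>0$, repetitions allowed. Let $\eta_r$ be the complete homogeneous symmetric polynomial of degree $r$ in these roots. For integers $0\le t_1<\dots<t_m\le t$,*
$$|f_t|\le m\Big(\max_{0\le r\le t}\eta_r\Big)^m\max_i|f_{t_i}|.$$
*In particular, a solution with $m$ zeros vanishes identically. The factor in front grows at most polynomially in $t$ if all $\mu_i\le1$, and is bounded if all $\mu_i<1$.*

**Proof:** Put $\eta_r=0$ for $r<0$. The sequences $t\mapsto\eta_{t-j}$, $0\le j<m$, form a basis of solutions. By the Jacobi–Trudi identity [12, Ch. I], $\det[\eta_{t_i-j}]$ is, up to sign, the Schur polynomial $s_\lambda(\mu)>0$ of the partition
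$$\lambda=(t_m-m+1,\dots,t_2-1,t_1).$$

For $t>t_m$, Cramer's rule shows that the coefficient of $f_{t_i}$ in $f_t$ is $\pm s_{\lambda'}/s_\lambda$. Here $\lambda'$ is the partition obtained when the node $t_i$ is replaced by $t$. We have $0\le\lambda'_j-\lambda_j\le t$ for all $j$.

By Pieri's rule [12, Ch. I], $s_\lambda\eta_r$ is a sum of Schur polynomials that includes every partition obtained by lengthening one row by $r$. Lengthening the rows from the top down gives $s_{\lambda'}\le s_\lambda\prod_j\eta_{\lambda'_j-\lambda_j}$, which proves the bound. The growth statements follow from $\sum_r\eta_rz^r=\prod_i(1-\mu_iz)^{-1}$. ∎

Split $w=w^s+w^c+w^u$ along the stable, center and unstable subspaces of $H$. Since $w_t\to0$ and the inputs are bounded, solving (6) backward gives $|w^u_t|\le C$ for all $t$.

Let $k$ be the algebraic multiplicity of $1$ as an eigenvalue of $A$. By Assumptions 2 and 3, the center part of $H$ is a single Jordan block of size $2k$ at $1$. For $k\ge1$, choose a basis $b_1,\dots,b_{2k}$ with $(H-I)b_j=b_{j+1}$ and $b_{2k+1}=0$. Define
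$$w^c_t=\sum_j\zeta_{j,t}b_j,\qquad\rho_t=1+\max_j|\zeta_{j,t}|^{1/j}.$$

The second part of the next lemma is a discrete version of the energy method for finite extinction [15].

**Lemma 4.** *Let Assumptions 1–3 hold, let $m=2k\ge2$, and suppose that $|w^s_t|\le C$ for all $t\ge t_0$. Fix $e\in\mathcal E$, put $g_t=c_e^\top w^c_t$, and let $t\ge t_0$.*

*(a) Suppose that $[t,t+L]$ contains $m$ integers, mutually at least $D\ge1$ apart, at which $|g|\le MD^m$. Then $\rho_t\le C_ML$.*

*(b) $T^*\le t+C\rho_t$.*

**Proof:** (a) For $i\le m$, equation (6) gives $\Delta^ig_t=c_e^\top(H-I)^iw^c_t+O(1)$. Hence $|\Delta^mg|\le C$, and for $1\le j\le m$,
$$\Delta^{m-j}g_t=\sum_{l\le j}\zeta_{l,t}\,c_e^\top b_{l+m-j}+O(1). \tag{13}$$
This system is triangular. Its diagonal entry $c_e^\top b_m$ is nonzero by observability.

For $i<m$, a divided difference of order $i$ on the given points has modulus at most $mMD^{m-i}\le mML^{m-i}$. By Popoviciu's refinement formula [13], $i!$ times a divided difference on integer nodes is a convex combination of values of $\Delta^ig$ between those nodes. Therefore
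$$\max_{[t,t+L]}|\Delta^ig|\le C_ML^{m-i}+L\max_{[t,t+L]}|\Delta^{i+1}g|.$$
Downward induction gives $|\Delta^ig_t|\le C_ML^{m-i}$. By (13), $|\zeta_{j,t}|\le C_ML^j$.

(b) We first show that
$$\Lambda_t\le C\rho_t^{m+1}. \tag{14}$$
Write $b_j=(b_j^x,b_j^p)$. Then $b_j^x=(A-I)^{j-1}b^x_1$, which vanishes for $j>k$. If $j\le k$ and $i+j\ge m+2$, then $i>k$ and
$$(b_i^p)^\top b_j^x=(b_{k+1}^p)^\top(A^{-1}-I)^{i-k-1}(A-I)^{j-1}b_1^x=0,$$
because the product contains at least $k$ factors $A-I$. Thus only products $\zeta_i\zeta_j$ with $i+j\le m+1$ occur in $p^\top x$. The terms involving $w^s$ or $w^u$ are $O(\rho_t^m)$. This proves (14).

Let $D$ be a positive integer and $L=2mD$. Suppose that $\sum_{r=t+1}^{t+L}|g_r|\le D^{m+1}$. Then each of the $2m$ consecutive blocks of length $D$ contains a point with $|g|\le D^m$. Using alternate blocks in (a) gives $\rho_t\le C_1D$.

Consequently, when $\rho_t$ is large and $D=\lfloor\rho_t/(2C_1)\rfloor$, the sum exceeds $D^{m+1}$. Since $|g_r|\le C|B^\top p_r|+C$, Lemma 1(b) yields a constant $C_2$ such that
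$$\Lambda_t-\Lambda_{t+L}\ge cD^{m+1}-CL\ge c\rho_t^{m+1}\qquad\text{if }\rho_t\ge C_2 .$$
Together with (14) and $\Lambda\geq0$, this gives
$$\Lambda_{t+L}\le(1-c)\Lambda_t,\qquad L\le C\Lambda_t^{1/(m+1)}.$$

Repeat this step while $\rho\ge C_2$. The lengths are bounded by a geometric series with sum at most $C\Lambda_t^{1/(m+1)}\le C\rho_t$. When the process stops, $|w|\le C$, and Lemma 1(b),(e) concludes the proof. ∎

We now prove Proposition 1. If $\tau$ is free, then $\mathcal L_\tau$ contains some $e\in\mathcal E$, and $e^\top(Ru_\tau+B^\top p_{\tau+1})=0$. Hence
$$|c_e^\top w_{\tau+1}|\le C. \tag{15}$$
Call $\tau+1$ an *$e$-node*. Under the hypothesis of (i), for any fixed $m$, the pigeonhole principle provides $m$ nodes with a common $e$ in every interval of nonnegative times of length $CmN$.

*Step 1: $|w_t|\le\exp(CN)$ at some time $t\le CN$.*

Under Assumption 3(a), put $\bar w=w^s_0+w^c_0$. Then $w_t=H^t\bar w+O((1+t)^{2k})$. Take $m=n+k$ nodes $t_1<\dots<t_m\le CN$ with a common $e$. The sequence $f_t=c_e^\top H^t\bar w$ solves a recurrence of order $m$ with roots in $(0,1]$, and $|f_{t_i}|\le CN^{2k}$ by (15). Lemma 3 bounds $f_t$ polynomially in $N$ for $t_m\le t<t_m+2n$. Observability then gives a polynomial bound on $H^{t_m}\bar w$, and hence on $w_{t_m}$.

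If $k=0$, all these bounds are constants, wherever the $n$ nodes lie. For $d=1$ we thus have $|w_{\tau_n+1}|\le C$ on every extremal. Lemma 1(b),(e) proves part (ii).

Under Assumption 3(b), we use Schmidt's theorem [14]. It provides a number $Z$, depending only on $n$, with the following property. A nonzero recurrence sequence of order at most $2n$, with nonzero roots and no quotient of distinct roots equal to a root of unity, has at most $Z$ zeros.

Take $Z+1$ nodes $t_i\le CN$ with a common $e$. The rows $c_e^\top H^{t_i}$ have rank $2n$. Otherwise some $w\neq0$ would give a sequence $c_e^\top H^tw$ with $Z+1$ zeros. That sequence would vanish identically, contrary to observability.

Select $2n$ independent rows. Their entries are rational, with modulus and common denominator at most $\exp(CN)$. Their determinant therefore has modulus at least $\exp(-CN)$. By (6) and (15), $|c_e^\top H^{t_i}w_0|\le\exp(CN)$. Cramer's rule gives $|w_0|\le\exp(CN)$.

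*Step 2: conclusion.*

The stable part of (6) contracts geometrically and has bounded input. By Step 1, there is $t_0\le CN$ such that $|w^s_t|\le C$ for all $t\ge t_0$. If $k=0$, Lemma 1(b),(e) gives $T^*\le t_0+C$.

If $k\ge1$, the interval $[t_0,t_0+CN]$ contains $2k$ nodes with a common $e$, and $|g|\le C$ at each of them. Lemma 4(a) with $D=1$ gives $\rho_{t_0}\le CN$. Lemma 4(b) then gives $T^*\le CN$. ∎

### B. Proof of Theorem 3

By scaling, assume $u_{\max}=1$ and $Q_{11}=1$. Write $x=(y,v)$ and $p=(\psi,\sigma)$. Equations (5) become
$$\Delta y_t=v_t,\qquad\Delta v_t=u_t,\qquad u_t=-\operatorname{sat}(\sigma_{t+1}/R),$$
$$\Delta\psi_t=-y_t-Q_{12}v_t,\qquad\Delta\sigma_t=-\psi_{t+1}-Q_{12}y_t-Q_{22}v_t,$$
where $\operatorname{sat}$ is the projection onto $[-1,1]$. Time $t$ is free exactly when $|\sigma_{t+1}|<R$.

*The scaling limit.* Take a sequence of extremals with $T=T^*\to\infty$, extended to negative times. Regard $(y/T^2,\,v/T,\,\psi/T^3,\,\sigma/T^4)$ as a function of $s=t/T$, interpolated linearly. Since $|w_T|\le C$ and $|u_t|\le1$, these functions are bounded and equi-Lipschitz on compact subsets of $(-\infty,1]$. A subsequence converges locally uniformly to a solution of
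$$\dot y=v,\quad\dot v=u,\quad\dot\psi=-y,\quad\dot\sigma=-\psi,\quad|u|\le1,\quad\sigma u=-|\sigma|$$
that vanishes at $s=1$. The integral form of (9) shows that this solution minimizes $\int y^2$ from each of its states, so it is a Fuller trajectory. Differentiation also gives
$$\psi y+\sigma v=\int_s^1(y^2+|\sigma|),\qquad\tfrac12y^2+\psi v-|\sigma|=0. \tag{16}$$

The integral is positive for every $s<1$. Otherwise all four limit variables would vanish at some $s\in[0,1)$. Then (13) would give $\rho_{\lfloor sT\rfloor}=o(T)$, and Lemma 4(b) would give $T\le sT+o(T)$, which is impossible.

By (16), the limit therefore reaches the origin exactly at $s=1$, and all earlier zeros of $\sigma$ are simple. These zeros are thus the switching times. No arc extends to $-\infty$, since $\sigma^{(4)}=u$ would eventually give $\sigma$ the sign of $u$. Hence the zeros are
$$s_i=1-a\kappa^{i-1},\qquad i\in\mathbb Z,$$
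where we index them so that $s_1$ is the first nonnegative one.

On a compact subset of $(-\infty,1)$, every free time is within $o(T)$ of some $s_iT$. For large $T$ there is at most one free time near each $s_iT$, because $\sigma_t$ is monotone there with increments of order $T^3$.

*Proof of (i).* If (i) failed, there would be a sequence satisfying LICQ with $T\to\infty$ and $N/T\to\alpha<\beta$. Pass to the limit above. Every window must contain two free times. The first window gives $\alpha\ge s_2=1-\kappa a$. The interval $(s_1,s_3)$ contains only one zero, which gives $\alpha\ge s_3-s_1=(1-\kappa^2)a$.

Multiply the first inequality by $1-\kappa^2$ and the second by $\kappa$, and add. The result is $\alpha\ge\beta$, a contradiction.

*Proof of (iii).* Along any sequence of extremals satisfying (10), the limit has $s_1=0$. Hence $\liminf\tau_3/T\ge s_3=1-\kappa^2$. Apply (11).

*Proof of (ii).* We construct extremals with a free time at each of three consecutive switches.

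Take the extremals with $p_1=(M,\delta)$, where $\delta\in[-R,R]$ and $M\to\infty$. Let $T$ be the value of $T^*$ at $\delta=0$. Lemma 1(e) gives $T\to\infty$. By (8), the states $x_t$, $t\ge1$, are uniformly Lipschitz in $\delta$. Bounded states of the double integrator have bounded optimal cost, so Lemma 1(e) also gives $T^*=T+O(1)$ for all $\delta$.

A scaling limit is determined by its value at $s=0$: forward by uniqueness of the optimum, and backward because the zeros of $\sigma$ are simple. Along a subsequence, the whole family therefore converges to one limit, uniformly in $\delta$. This limit has $s_1=0$.

Say that a family indexed by $\delta\in[-R,R]$ *sweeps* time $t$ if

- $\sigma_{t+1}(\delta)=\delta$;
- $w_t(\delta)$ is Lipschitz, with a constant independent of $T$;
- $v_t(\delta)$ increases with slope at least $(1-o(1))/R$.

The initial family sweeps time $0$, because $v_0=v_1+\delta/R$ and $v_1$ is nondecreasing in $\delta$ by (8).

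*Claim.* If a subfamily sweeps a time $t=(s_i+o(1))T$, then a further subfamily, on which $t$ is free, can be reindexed to sweep a time $t'=(s_{i-1}+o(1))T$.

Let $l=s_i-s_{i-1}$, and let $\bar u=\pm1$ be the limiting input on this arc. Let $\tilde w_r(\delta)$, $r\le t$, solve (6) backward from $w_t(\delta)$ with the constant input $\bar u$. For $r=(s_{i-1}+o(1))T$, the difference equations give, for almost every $\delta$,
$$\frac{\partial\tilde\sigma_r}{\partial\delta}=-\frac{(t-r)^3}{6}\,\frac{\partial v_t}{\partial\delta}+O(T^2). \tag{17}$$
As $\delta$ crosses $[-R,R]$, the value $\tilde\sigma_r$ thus decreases by at least $(\tfrac13-o(1))\,l^3T^3$.

At $s_{i-1}$ the limiting speed is $|v|=l/(1+\kappa)$. By (16),
$$0<|\dot\sigma(s_{i-1})|=\tfrac12\gamma^2|v|^3<l^3/10 .$$
For fixed $\delta$, consecutive values of $\tilde\sigma_r$ near this zero therefore differ by less than $l^3T^3/10$. We can choose $r=(s_{i-1}+o(1))T$ with
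$$R<\tilde\sigma_r(-R)\le R+l^3T^3/10 .$$
Then $\tilde\sigma_r(R)<-R$ for large $T$. So $\delta'=\tilde\sigma_r(\delta)$ maps a closed subinterval of $(-R,R)$ bijectively onto $[-R,R]$.

On this subinterval, $\tilde\sigma_{r+1},\dots,\tilde\sigma_t$ have sign $-\bar u$ and modulus greater than $R$. Near the two ends, this holds because they move away from a value in $[-R,R]$ by order $T^3$ per step. In between, it follows from convergence to the limit. Hence $w=\tilde w$ on $[r,t]$.

By (17), $\delta$ has Lipschitz constant $O(T^{-3})$ as a function of $\delta'$. Thus $w_r$ has Lipschitz constant $O(1)$ in $\delta'$, and $v_r$ has Lipschitz constant $O(T^{-3})$. Since $v_{r-1}=v_r+\delta'/R$, the reindexed family sweeps $t'=r-1$. This proves the claim.

Apply the claim twice and set the last parameter to zero. We obtain an extremal with free times $t''<t'<0$ at three consecutive switches. With $S=T^*-t''$,
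$$t'-t''=(1-\kappa+o(1))S,\qquad -t''=(1-\kappa^2+o(1))S .$$
Take its state at time $t''-\lfloor(\kappa-\kappa^2)S\rfloor$ as $x_S$. The constrained phase from this state has length $(1+\kappa-\kappa^2+o(1))S$.

For a suitable $N=(1-\kappa^2+o(1))S$, every window of $N-1$ times contains two free times. A window starting at or before $t''$ contains $t''$ and $t'$. A window starting in $(t'',t']$ contains $t'$ and $0$. A later window contains two times after the constrained phase, since $\kappa<1-\kappa^2$.

Any two distinct columns $A^jB=(j,1)^\top$ are independent, so (4) holds, and with it LICQ. The ratio of $N$ to the length of the constrained phase tends to $\beta$. ∎

## References

[1] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," *IEEE Trans. Autom. Control*, vol. 68, pp. 556–563, 2023. arXiv:2010.15153.

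[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[3] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks: A computationally efficient approach for linear system," *IFAC World Congress*, 2017. arXiv:1702.07064.

[4] D. Chmielewski and V. Manousiouthakis, "On constrained infinite-time linear quadratic optimal control," *Systems & Control Letters*, vol. 29, 1996.

[5] P. O. M. Scokaert and J. B. Rawlings, "Constrained linear quadratic regulation," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[6] P. Grieder, F. Borrelli, F. Torrisi and M. Morari, "Computation of the constrained infinite time linear quadratic regulator," *Automatica*, vol. 40, 2004.

[7] M. Mönnigmann, "On the structure of the set of active sets in constrained linear quadratic regulation," *Automatica*, 2019. arXiv:1808.03592.

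[8] R. Zuliani et al., "Iterative learning predictive control for constrained uncertain systems," arXiv:2503.19446, 2025.

[9] Y. Lin, Y. Hu, G. Qu, T. Li and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," arXiv:2210.12312, 2022.

[10] A. T. Fuller, "Relay control systems optimized for various performance criteria," *Proc. First IFAC World Congress*, Moscow, 1960.

[11] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*. Birkhäuser, 1994.

[12] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press, 1995.

[13] C. de Boor, "Divided differences," *Surveys in Approximation Theory*, vol. 1, 2005.

[14] W. M. Schmidt, "The zero multiplicity of linear recurrence sequences," *Acta Mathematica*, vol. 182, 1999.

[15] S. N. Antontsev, J. I. Díaz and S. Shmarev, *Energy Methods for Free Boundary Problems*. Birkhäuser, 2002.
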